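# Skipping Operator Queries in Acyclic MDPs: Time and Accuracy Bounds for Expected Myopic Gain

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An agent that does not know all of its rewards can often ask a human operator about one of them. Expected Myopic Gain (EMG) chooses the question by replanning for every candidate, which takes time about NK in an acyclic MDP with N states, bounded branching and K candidates. This paper asks how much of that work can be skipped.

We first consider instances in which all policies are tied under the prior. There, a query within a factor α of the best can be found with O(K/α + log α) policy computations. Any method that sees the MDP only through a planner needs order K/α of them.

Our main theorem covers arbitrary algorithms and assumes the Strong Exponential Time Hypothesis (SETH). For every fixed c < 1/2, finding a query within a factor N^c of the best takes time N^{2−2c−o(1)}, even on tied instances. The upper bound for those instances is N^{2−c+o(1)}, so the saving in the exponent is determined to within a factor of two. Without the ties, SETH rules out every approximation factor in time N^{2−ε}, and exhaustive evaluation is essentially optimal.

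## 2 Background and Related Work

We work with a finite, undiscounted Markov Decision Process (MDP) with N states and a fixed current state. The transitions are known, and a reward is received on entering a state. A set of K *query states* have unknown, independent rewards with known priors. All other rewards are known. Before acting, the agent may ask the operator for the reward of one query state.

### 2.1 Preliminary Work Summary

EMG was introduced in [2]. Our starting point is the report [1], which studies it for unknown rewards.

#### 2.1.1 Policy Calculation

Let μ_π(s) be the probability that policy π enters state s of an acyclic MDP. For a reward vector r, the optimal value of the current state is

$$V(r)=\max_\pi \sum_s \mu_\pi(s)\,r(s). \tag{2.1}$$

Backward induction finds V(r) and an optimal policy. We call this a *policy computation*. With bounded branching it takes O(N) arithmetic operations. An agent that asks nothing obtains V(r̄), where r̄ is the vector of mean rewards.

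#### 2.1.2 Query Evaluation

Let O_q be the operator's response about state q, and let e_q be the unit vector of q. The expected gain of asking about q is

$$\mathrm{Gain}(q)=E\big[V(\bar r+(O_q-\bar r(q))\,e_q)\big]-V(\bar r). \tag{2.2}$$

We call q *α-good* if Gain(q) ≥ max_{q′} Gain(q′)/α.

The report [1] evaluates (2.2) by locating *policy change threshold points*, the responses at which the optimal policy changes. Both this method and sampling treat the candidates one at a time. The report ends by asking whether a screening step could pick out promising queries and omit the calculation for the rest. That is the question we study.

#### 2.1.3 Known Lower Bounds

We use SETH [10] against randomized algorithms, in the form given by the sparsification lemma [11].

**SETH:** For every δ > 0 there is a constant C such that no randomized algorithm with error at most 1/3 decides satisfiability of all CNF formulas with n variables and at most Cn clauses in time O(2^{(1−δ)n}).

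The closest results on MDPs are [3] and [4]. They give quadratic conditional lower bounds for deciding whether one, or each, of many targets can be reached with probability one. These bounds concern exact answers.

For approximation, Abboud, Rubinstein and Williams [5] used communication protocols to show that maximum inner product needs quadratic time even within a factor 2^{(log N)^{1−o(1)}}. Chen [6] sharpened this for subpolynomial dimension, where the factors are again subpolynomial. Interactive proofs were brought into this area in [7]. We know of no earlier bound for query selection, or for reachability with many targets, that has an explicit polynomial factor and an explicit running time exponent.

Our construction borrows two ingredients. One is the inner product protocol of Aaronson and Wigderson [8]. The other is the view of an MDP as a verifier with bounded memory and public coins, studied by Condon [9].

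## 3 Skipping Queries

Throughout, we adopt the assumptions of [1]:

- A) Queries concern the reward for entering a state.
- B) Responses are exact.
- C) The MDP is acyclic.
- D) The range of the rewards is known.
- E) Each state has at most two successors.
- F) Each state has at most two actions.

These restrictions only strengthen the lower bounds.

### 3.1 Introducing Flat Instances

Call an instance *flat* if every policy has the same value under r̄. This is the situation of an agent with no reason yet to prefer one course of action. The simple tree experiment in [1] is flat, as is any instance whose mean rewards are all zero.

In a flat instance, V(r̄+x) = V(r̄) + max_π ⟨μ_π, x⟩. Define the *width*

$$w(x)=\max_\pi\langle\mu_\pi,x\rangle-\min_\pi\langle\mu_\pi,x\rangle=V(\bar r+x)+V(\bar r-x)-2V(\bar r). \tag{3.1}$$

The width is a seminorm. Once V(r̄) is known, it costs two policy computations.

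Let p⁺(q) and p⁻(q) be the largest and smallest values of μ_π(q). Put σ_q = E[max(O_q − r̄(q), 0)], which we regard as part of the input. The positive and negative parts of O_q − r̄(q) have the same mean, so

$$\mathrm{Gain}(q)=\sigma_q\,(p^+(q)-p^-(q))=w(\sigma_q e_q). \tag{3.2}$$

For a prior uniform on [−1,1], σ_q = 1/4.

### 3.2 Queries can be screened in groups

Equation 3.2 suggests testing many queries at once, as in group testing [13]. Figure 3.1 gives the procedure.

```
function screen(α) returns query:
  B ← largest power of two that is ≤ α
  split the queries into ⌈K/B⌉ groups of size ≤ B
  for each group, twice:
    draw independent uniform signs s_q
    compute w(x) for x = Σ_{q in group} s_q σ_q e_q
  x ← the tested vector of largest width
  while x involves more than one query:
    split x into halves x', x'' by splitting its queries evenly
    x ← the half of larger width
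  return the remaining query
```

Figure 3.1: Group screening. The random signs prevent a valuable query from being cancelled by the rest of its group.

**Theorem 3.1:** On a flat instance, for 1 ≤ α ≤ K, group screening makes O(K/α + log α) policy computations and returns an α-good query with probability at least 3/4.

**Proof:** The count follows from B > α/2. Let q\* be a best query. A vector tested for its group has the form ±y + z, where y = σ_{q\*}e_{q\*} and the sign is independent of z. Since

$$w(y+z)+w(-y+z)\ge 2w(y),$$

this vector has width at least Gain(q\*) with probability at least 1/2. One of the two trials therefore succeeds with probability at least 3/4.

By the triangle inequality, each halving retains at least half of the width. There are at most log₂ B halvings. By (3.2), the remaining query has gain at least Gain(q\*)/B. ∎

### 3.3 Group screening is optimal among methods that only call a planner

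Suppose a method knows the priors but sees the transitions only through a planner. The planner accepts arbitrary rewards for the query states. It returns the optimal value and the probabilities μ_π(q) of some optimal policy π.

**Theorem 3.2:** Let 1 ≤ α < K. Any such method that returns an α-good query with probability at least 2/3 needs at least (2K/3 − 1)/(α+1) planner calls in the worst case. This holds on flat instances with O(αK) states.

**Proof:** Let B = ⌊α⌋+1. The query states 1,…,K are terminal, with priors uniform on [−1,1]. All other rewards are zero. The start state has two actions. One leads to a hidden query state q\*, and the other leads to a state (1,B).

At (i,j) the agent may skip to (i+1,j) or select i. Selecting passes through a chance state, which leads to query state i with probability 1/j and otherwise to (i+1,j−1). States with i > K or j = 0 are terminal. In this branch the agent can select any set of at most B query states, and each selected state is entered with probability 1/B. Hence q\* has gain 1/4, every other query has gain 1/(4B), and only q\* is α-good.

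Consider a call with rewards x, and list the B largest entries of x, breaking ties by index. If q\* is not on the list, selecting the listed states earns at least x(q\*). The planner can then return an optimal policy of the second branch, chosen without reference to q\*.

Run a deterministic method with t calls against these answers. It produces t lists and one output. It fails for every q\* outside the lists and different from the output. For uniformly random q\*, its success probability is thus at most (tB+1)/K. Averaging over a randomized method's coins gives the same bound, so t ≥ (2K/3 − 1)/B. ∎

### 3.4 Polynomial savings in time require polynomial losses in gain

Theorem 3.2 says nothing about algorithms that inspect the transitions, and such an algorithm could find q\* immediately. Our main theorem applies to every algorithm.

Call an instance *plain* if it meets the following conditions:

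- All transition probabilities are 1/2 or 1.
- Every trajectory has O(log² N) steps.
- The query states are terminal, with priors uniform on [−1,1].
- All known rewards are zero.

Plain instances are flat, and no query has a threshold point other than 0.

**Theorem 3.3:** Assume SETH. Fix rational constants 0 < κ ≤ 1, 0 ≤ c < κ/2 and ε > 0. On plain instances with K ≤ N^κ, no randomized algorithm with error at most 1/3 and running time

$$O\big(N^{1+\kappa-2c-\varepsilon}\big)$$

can distinguish the case where the best gain is 1/4 from the case where it is less than N^{−c}/4. Consequently, no such algorithm can return an N^c-good query.

**Proof:** We build an MDP in which the agent tries to demonstrate that a formula is satisfiable. A state is the content of a memory, so every stored bit doubles the size of the MDP.

There is room for only part of an assignment. The other part is the name of the query state that the agent is trying to reach. That part is never available together with the first, so claims about it must be stored and checked at the end. The exponent in the theorem depends on storing these claims economically. Lemma 3.1 does this with about two bits of memory for each halving of a dishonest agent's chances. Lemma 3.2 then arranges many such claims so that their memory cost is paid only once.

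Fix C and a formula Φ with n variables and at most Cn clauses, where n is large. Set

$$L=\lceil\sqrt{Cn}\,\rceil,\qquad \ell=\lceil n^{1/8}\rceil,\qquad b=2\ell(\ell+1).$$

Choose a prime P with 2^ℓ ≤ P < 2^{ℓ+1}, so that P > L. All polynomials below are over the field F_P. Field elements are written with ℓ+1 bits and read modulo P.

Split an assignment into a prefix u of a specified length h and a suffix a. Place the clauses in an L × L array with indices starting at 0. Let X_{ij} = 1 if a makes no literal of clause (i,j) true, and let X_{ij} = 0 otherwise. Define Y_{ij} in the same way from u. Empty cells have X_{ij} = Y_{ij} = 0.

Let X_i(z) and Y_i(z) be the polynomials of degree less than L with X_i(j) = X_{ij} and Y_i(j) = Y_{ij}. Write Y(z) = (Y_0(z),…,Y_{L−1}(z)), and put

$$G(z)=\sum_{i=0}^{L-1}X_i(z)Y_i(z). \tag{3.3}$$

For 0 ≤ j < L, G(j) counts the violated clauses in column j. This count is less than P. Thus (u,a) satisfies Φ exactly when G vanishes at 0,…,L−1.

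For vectors W_1,…,W_{t−1} in F_P^L, define

$$H(W_1,\dots,W_{t-1};z)=\sum_{s<t}\ \sum_{i=0}^{L-1}W_{s,i}\,z^{(s-1)L+i}. \tag{3.4}$$

The empty sum is zero. Distinct lists of the same length give distinct polynomials.

```
procedure test(h) returns record:
  the agent writes a suffix a of length n − h
  the agent writes a polynomial g of degree ≤ 2L − 2
  reject unless g(0) = ... = g(L−1) = 0
  for t = 1, ..., ℓ:
    draw τ_t uniformly from {0, ..., 2^ℓ − 1}
    v_t ← H(W_1, ..., W_{t−1}; τ_t)
    the agent writes a vector W_t in F_P^L
    reject unless Σ_i X_i(τ_t) W_{t,i} = g(τ_t)
  erase a, g, W_1, ..., W_ℓ
  return (τ_1, v_1, ..., τ_ℓ, v_ℓ)
```

Figure 3.2: A test that never reads the prefix u. The messages g and W_t follow [8]. Each τ_t is used both to challenge g and to fingerprint all earlier vectors.

A record occupies b bits. Apart from a, the test uses O(ℓ²L) = O(n^{3/4}) bits of memory. We say that a record *fits* u if

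$$v_t=H\big(Y(\tau_1),\dots,Y(\tau_{t-1});\tau_t\big)\quad\text{for all }t. \tag{3.5}$$

This condition can be checked from u and the record alone.

**Lemma 3.1:** Fix a prefix u. If u extends to a satisfying assignment, some strategy always passes the test with a record that fits u. If it does not, every strategy does so with probability at most

$$\eta=\ell\,(\ell L/2^\ell)^{\ell-1}=2^{-(1-o(1))\,b/2}.$$

**Proof:** In the first case, the agent writes a satisfying suffix, g = G, and W_t = Y(τ_t).

In the second case, condition on a and on a polynomial g that passes the first check. Then g ≠ G, because G does not vanish at all of 0,…,L−1. Call W_t *truthful* if it equals Y(τ_t). Just before τ_t is drawn, define a set Z_t as follows.

- If W_1,…,W_{t−1} are all truthful, Z_t is the set of roots of g − G.
- Otherwise, Z_t is the set of roots of H(W_1,…,W_{t−1}; z) − H(Y(τ_1),…,Y(τ_{t−1}); z).

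In both cases the polynomial is nonzero and has degree less than ℓL. So, conditional on the past, τ_t lies in Z_t with probability at most ℓL/2^ℓ.

Suppose the agent passes and the record fits u. Let s be the first index at which W_s is not truthful, with s = ℓ+1 if there is none. For t < s, the check on W_t gives g(τ_t) = G(τ_t), so τ_t ∈ Z_t. For t > s, equation 3.5 gives τ_t ∈ Z_t. Hence τ_t ∈ Z_t for all but at most one t.

A union bound over the exceptional index, followed by successive conditioning, gives η. Finally, log₂ η = −ℓ² + O(ℓ log n), which is −(1−o(1))b/2. ∎

**Lemma 3.2:** Fix rational constants 0 < β ≤ y < 1, and let λ = max(y, 1−y+β). In time 2^{λn+o(n)} one can build from Φ an MDP with at most 2^{λn+o(n)} states and with 2^{⌊yn⌋} terminal query states, such that:

1. Assumptions C, E and F hold, all transition probabilities are 1/2 or 1, and trajectories have O(n^{7/4}) steps.
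2. p⁻(q) = 0 for every query state q.
3. If Φ is satisfiable, then p⁺(q) = 1 for some q.
4. If Φ is unsatisfiable, then p⁺(q) ≤ 2^{−βn/2+o(n)} for every q.

**Proof:** Put k = ⌊yn⌋ and J = ⌊βn/b⌋, so that Jb ≤ k. Define increasing prefix lengths

$$h_j=k-(J-j)\,b,\qquad j=1,\dots,J. \tag{3.6}$$

At the start the agent may move to a terminal state *quit*, which gives property 2. Otherwise it goes through two phases. Any rejection leads to a separate terminal state.

*Phase one.* Run test(h_1),…,test(h_J) in this order, keeping the records. The agent writes a fresh suffix in each test.

*Phase two.* The agent writes a string q ∈ {0,1}^k, one bit at a time. Immediately after bit h_j, reject unless record j fits the prefix written so far, and then erase record j. After bit k = h_J, enter the query state named q.

We now count memory. During test j we hold j−1 earlier records, a suffix of length n−h_j, and the workspace. The total is

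$$(j-1)b+(n-h_j)+O(n^{3/4})=n-k+(J-1)b+O(n^{3/4})\le(1-y+\beta)n+o(n).$$

In phase two, while we await the check of record j, we hold at most h_j bits of q and the records j,…,J. The total is at most

$$h_j+(J-j+1)b=k+b\le yn+o(n).$$

Thus the growing prefix lengths offset the accumulation of records in phase one. They also allow the records to be erased in phase two as fast as q is written.

A state of the MDP consists of a step number and a memory content. Each step reads one bit, according to a fixed schedule. A bit written by the agent is a choice between two deterministic actions. A random bit is a single action with two equally likely outcomes. All checks and erasures take time polynomial in n and are folded into the transitions.

The step number makes the MDP acyclic. There are J = O(n^{3/4}) tests of O(n) steps each. This proves property 1 and the bounds on size and construction time.

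If Φ is satisfiable, fix a satisfying assignment and let q be its first k bits. The agent follows the truthful strategy for this assignment in every test and then writes q. It enters q with probability one.

Now suppose Φ is unsatisfiable, and fix any q and any policy. To enter q, the agent must pass every test j with a record that fits the first h_j bits of q. By Lemma 3.1, this has probability at most η in each test, conditional on everything before that test. Therefore

$$p^+(q)\le\eta^J=2^{-\beta n/2+o(n)}.\qquad∎$$

It remains to choose the parameters for Theorem 3.3. Take a rational c′ with c < c′ < κ/2 and c′ − c ≤ ε/4. Put

$$d=1+\kappa-2c'>1,\qquad y=\kappa/d,\qquad \beta=2c'/d.$$

Then 0 < β < y < 1 and 1−y+β = 1/d ≥ y, so λ = 1/d.

Build the MDP of Lemma 3.2, adding unreachable terminal states if necessary so that N ≥ 2^{n/d}. Then N = 2^{n/d+o(n)} and K ≤ N^κ. Give the query states priors uniform on [−1,1], and set all other rewards to zero. The instance is plain.

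By (3.2), the best gain is 1/4 if Φ is satisfiable. If Φ is unsatisfiable, it is at most N^{−c′+o(1)}/4, which is less than N^{−c}/4 for large n.

An algorithm as in the theorem runs in time O(N^{d−ε/2}). Including the construction, it would decide satisfiability in time

$$2^{n/d+o(n)}+2^{(1-\varepsilon/(2d))\,n+o(n)}.$$

Both exponents are below n by a constant fraction that does not depend on C. This contradicts SETH.

Finally, suppose an algorithm returns an N^c-good query q. One policy computation, on numbers with O(log² N) bits, finds p⁺(q) in time N^{1+o(1)}. The formula is satisfiable exactly when p⁺(q) ≥ N^{−c}, so the same contradiction follows. ∎

### 3.5 One known reward removes every approximation guarantee

Screening worked because every policy was tied. A single attractive alternative changes the situation.

**Theorem 3.4:** Assume SETH, and fix rational constants 0 < κ ≤ 1 and ε > 0. Consider instances with K ≤ N^κ that are plain except for one known reward in (0,1). For some c > 0, no randomized algorithm with error at most 1/3 and running time O(N^{1+κ−ε}) distinguishes the following cases:

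- Every query has gain exactly 0.
- Some query has gain at least 1/4 − N^{−c}.

**Proof:** Take the instances built for Theorem 3.3 with c = min(ε,κ)/4. Give *quit* a reward θ that is a power of two with N^{−c} ≤ θ < 2N^{−c}. After response o about q, the optimal value is θ for o < 0 and max(θ, p⁺(q)o) for o ≥ 0.

If Φ is unsatisfiable, then p⁺(q) < θ for every q. The value is always θ, so every gain is zero. If Φ is satisfiable, some q has p⁺(q) = 1, and its gain is

$$E[\max(O_q-\theta,0)]=(1-\theta)^2/4\ \ge\ 1/4-N^{-c}.$$

Since 1+κ−ε ≤ 1+κ−2c−ε/2, the contradiction in the proof of Theorem 3.3 applies. ∎

Under this prior no gain can exceed 1/4, because V has slope between 0 and 1 in each reward. The two cases are therefore almost as far apart as possible. A version of Theorem 3.4 with a weaker error term could also be derived from [5].

On these instances, one policy computation at o = 1 tells whether a given query has positive gain. So within the stated time, no algorithm can achieve any finite approximation factor. Nor can it produce a shortlist of N^{κ−ε} queries that is guaranteed to contain a useful query whenever one exists.

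### 3.6 Preprocessing does not make online selection faster

An online agent selects queries repeatedly in the same environment, so it might hope to pay a large cost only once. The next theorem excludes this. Its proof follows the method of [12] for dynamic problems.

**Theorem 3.5:** Assume SETH, and fix M ≥ 1 and ε > 0. Let all priors be uniform on {−1,0,1}. No randomized algorithm with error at most 1/3 can, on every instance, do the following:

1. Preprocess the instance in time O(N^M).
2. Receive the responses to at most log² N specified queries.
3. Decide in time O(N^{2−ε}) whether any remaining query has positive gain.

**Proof:** We may take M to be an integer and ε ≤ 1. Pad a formula with at most Cn clauses so that n = (M+2)h. Repeat clauses until their number m ≥ 2 is a power of two, with m = O(n). Split an assignment into a, q and z, of lengths h, h and Mh.

The agent may quit for the known reward θ = 1 − 1/m. Otherwise it writes a, and fair coins choose a clause j. If a satisfies j, the agent moves to a state *open*, from which it can write any q and enter the terminal query state q. If a does not satisfy j, only j is remembered, and the agent has two options:

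- It enters a query state u_j and proceeds to *open*.
- It writes some q, and enters query state q if q satisfies j. Otherwise it enters a terminal state with reward zero.

All other known rewards are zero. Using binary trees for the writing and the coin flips, we obtain N = Θ(m2^h) states, satisfying Assumptions A–F. The MDP does not depend on z.

For a given z, let the operator report reward 0 for u_j if z satisfies clause j, and −1 otherwise. These are m ≤ log² N responses when n is large.

Now consider response o about a remaining query q. For a fixed a, each clause satisfied by (a,q,z) is worth max(o,0), and each violated clause is worth at most 0. If every a leaves a clause violated, the optimal value is θ for every o, so the gain is zero. If some a satisfies all the clauses, the gain is (1−θ)/3 > 0.

We preprocess once and try all 2^{Mh} strings z, undoing changes to memory after each. Repeating the whole procedure O(n) times and taking a majority for each z makes the total error small. This decides satisfiability in time 2^{(M+2−ε)h+o(n)}. The saving in the exponent does not depend on C, which contradicts SETH. ∎

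## 4 Comparing screening and exhaustive evaluation

Exhaustive evaluation is exact with O(K) policy computations when the priors have a bounded number of values. For uniform priors on [−1,1], a grid of O(1/δ) responses per query gives additive error δ, since V is 1-Lipschitz in each reward. Figure 4.1 compares these costs with the results above.

| Task | Upper bound | Lower bound |
|---|---|---|
| Flat, α-good query, planner calls | O(K/α + log α) | (2K/3 − 1)/(α+1) |
| Flat, N^c-good query, fixed c < 1/2 | N^{2−c+o(1)} | N^{2−2c−o(1)} |
| General means, uniform priors, gain within 0.24 of the best | O(N²) | N^{2−o(1)} |
| General means, three-valued priors, deciding whether to ask after polynomial preprocessing | O(N²) | N^{2−o(1)} |

Figure 4.1: The cost of selecting a query under Assumptions A–F. The last three rows allow K as large as N, and their lower bounds assume SETH. Upper bounds on time count arithmetic operations.

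The second row shows how slowly approximation buys speed. Under SETH, accepting a loss of a factor N^{0.1} still leaves a cost of N^{1.8−o(1)}. No algorithm running in time N^{1+o(1)} can guarantee a factor N^{0.49}.

## 5 Conclusion

Threshold points address the cost of evaluating one query. We have studied the separate cost of choosing among many. That cost remains even when each query has a single threshold point and its gain can be found with two policy computations.

For flat instances, group screening is optimal among planner-based methods, up to a constant factor and an additive logarithm. Under SETH, no algorithm can more than double its saving in the exponent. For general instances, SETH implies that a screening step with a worst-case guarantee cannot save any fixed power of N. These are worst-case results, and they leave room for heuristics that work well in particular domains.

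## 6 Future Work

We have not closed the gap between N^{2−c} and N^{2−2c}. In our construction, the factor of two comes from storing both a challenge τ_t and a value v_t. Removing it would require a different way of carrying claims to the end of a trajectory. In the other direction, Theorem 3.2 shows that a faster algorithm would have to inspect the transitions.

Our hard instances have unknown rewards only at designated states. It would be useful to know whether the same bounds hold when every state has an unknown reward with the same prior. It is also open whether all K gains of a flat instance, rather than only the largest, can be approximated within a polynomial factor in time N^{2−ε}.

## 7 References

[1] Project report on policy change threshold points for Expected Myopic Gain. Manuscript; the available copy gives no title or authors.

[2] Maxim, Durfee, and Singh. Selecting Operator Queries Using Expected Myopic Gain. 2009, as cited in [1].

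[3] K. Chatterjee, W. Dvořák, M. Henzinger, and V. Loitzenbauer. Model and Objective Separation with Conditional Lower Bounds: Disjunction is Harder than Conjunction. *LICS*, 2016. arXiv:1602.02670.

[4] K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil. Algorithms and Conditional Lower Bounds for Planning Problems. arXiv:1804.07031, 2018.

[5] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP Theorems for Hardness of Approximation in P. *FOCS*, 2017.

[6] L. Chen. On the Hardness of Approximate and Exact (Bichromatic) Maximum Inner Product. *CCC*, 2018.

[7] L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, and A. Rubinstein. Fine-grained Complexity Meets IP = PSPACE. *SODA*, 2019.

[8] S. Aaronson and A. Wigderson. Algebrization: A New Barrier in Complexity Theory. *ACM Transactions on Computation Theory*, 2009.

[9] A. Condon. *Computational Models of Games*. MIT Press, 1989.

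[10] R. Impagliazzo and R. Paturi. On the Complexity of k-SAT. *Journal of Computer and System Sciences*, 2001.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 2001.

[12] A. Abboud and V. Vassilevska Williams. Popular Conjectures Imply Strong Lower Bounds for Dynamic Problems. *FOCS*, 2014.

[13] R. Dorfman. The Detection of Defective Members of Large Populations. *Annals of Mathematical Statistics*, 1943.
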